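# The Maximal Entropy of Learning in Matrix Games is of Order √m

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicator dynamics, the continuous-time form of Multiplicative Weights Update, can imitate essentially any dynamical system in a suitable matrix game. Results of this kind place no limit on the number of actions, the size of the payoffs or the speed of the imitation. They therefore do not say how much complexity a game of a given size can generate. We answer this question for topological entropy. Over all games with $m$ actions and payoffs in $[-1,1]$, the largest entropy of replicator dynamics is $\Theta(\sqrt m)$. For normal form games with $N\ge2$ agents it is $\Theta(N\sqrt m)$. The upper bound comes from a dimension-free law: in any symmetric matrix game with such payoffs, $k$-dimensional volumes grow at exponential rate at most $\sqrt k$. The lower bound is attained by explicit *zero-sum* games, obtained from Rock–Paper–Scissors by cloning actions and changing each payoff by less than one percent. Up to a constant factor, perfect competition is thus as complex as any strategic interaction.

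## 1. Introduction

Many machine learning systems are trained by letting several optimizers play a game. Even when every optimizer has vanishing regret, their joint behaviour can be very complicated. Andrade, Frongillo and Piliouras (2021) showed that replicator dynamics on finite matrix games approximates any $C^1$ flow on a simplex, and they built a game containing the Lorenz attractor.

Their theorem describes which behaviours can occur, but not how quickly they unfold. The construction adds actions freely, does not bound the payoffs, and ends with a change of velocity. Online learning, by contrast, fixes the payoff range and measures difficulty in terms of the number of actions $m$. The standard measure of dynamical complexity per unit time is topological entropy, the exponential growth rate of the number of distinguishable trajectories. So we ask: *how much entropy can learning produce in a game with $m$ actions and bounded payoffs?*

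There are two tempting guesses. The state space has $m-1$ dimensions and each Lyapunov exponent is bounded, which suggests order $m$. On the other hand, the actions share one unit of probability, so many chaotic subgames placed side by side slow each other down, which suggests order $1$. Both guesses are wrong.

**Informal Main Theorem.** *With payoffs in $[-1,1]$, replicator dynamics on $m$ actions has topological entropy at most $\sqrt{m/2}$, and there are zero-sum games in which it is at least a constant times $\sqrt m$.*

That zero-sum games attain the maximal order is the less expected half. Our examples have a fully mixed equilibrium, so their dynamics conserves relative entropy and is Poincaré recurrent. None of this structure lowers the order of the worst-case entropy.

Background is collected in §2 and the results are stated in §3. We describe the extremal games in §4 and discuss consequences in §5. Complete proofs are in Appendix A.

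### 1.1. Related Work

The closest results are the universality theorem above and its computational successors. Andrade, Frongillo and Piliouras (2023) proved that replicator dynamics is Turing complete. Hirota (2026) proved that its basin probabilities can be noncomputable, using a cyclically changing leader as a clock, as we also do. These works do not address the dependence of entropy on the size of the game.

Chaos was observed numerically in Rock–Paper–Scissors by Sato, Akiyama and Farmer (2002), and in large random games by Galla and Farmer (2013). In discrete time there are proofs of chaos and positive entropy in two-action congestion games (Palaiopanos et al., 2017; Chotibut et al., 2021), and of volume expansion in zero-sum games (Cheung and Piliouras, 2019). Those effects are caused by the step size. Entropy as a function of system size has been studied for random neural networks (Engelken et al., 2023; Clark, 2026). For replicator dynamics with bounded payoffs, we know of no earlier upper bound that is sublinear in $m$, and of no earlier proof that the entropy is unbounded in $m$.

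Our proofs borrow several ideas. The upper bound measures volume by an optimal experimental design (Kiefer and Wolfowitz, 1960), and is a dynamical relative of the $\sqrt k$ bound on projection constants of Kadec and Snobar (1971). The lower bound uses monomial coordinates like those of Brenig and Goriely (1989), and covering relations in the sense of Zgliczyński and Gidea (2004). Its source of folding is, up to a scalar, a $3\times3$ matrix from linear complementarity theory (Murty, 1972). Passing from degree to entropy through volume growth follows Smillie's (1990) treatment of complex Hénon maps.

## 2. Preliminaries

### 2.1. Game Theory

A symmetric *matrix game* is given by $A\in\mathbb R^{m\times m}$. Mixed strategies lie in the simplex $\Delta^m=\{x\in\mathbb R^m_+:\sum_i x_i=1\}$, and playing $x$ against $x'$ earns $x^\top Ax'$. The game is *zero-sum* if $A^\top=-A$.

In an *$N$-agent game*, agent $a$ has a finite action set $S_a$ and a payoff function $U_a$ on $\prod_{a'}S_{a'}$. Agents randomize independently. A game of either kind is *normalized* if all its payoffs lie in $[-1,1]$.

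### 2.2. Replicator Dynamics

*Replicator dynamics* (RD) on a matrix game is the flow $\Theta^t$ on $\Delta^m$ given by
$$\dot x_i=x_i\big((Ax)_i-x^\top Ax\big).$$
In an $N$-agent game, let $f_i(x)$ be the expected payoff of action $i\in S_a$ against the other agents' strategies. Then RD is
$$\dot x_i=x_i\Big(f_i(x)-\sum_{j\in S_a}x_jf_j(x)\Big),\qquad i\in S_a. \tag{1}$$
A matrix game fits (1) with $N=1$ and $f_i(x)=(Ax)_i$. At interior points, (1) is Follow-the-Regularized-Leader with the entropic regularizer:
$$\dot y_i=f_i(x),\qquad x_i=e^{y_i}\Big/\sum_{j\in S_a}e^{y_j}. \tag{2}$$

### 2.3. Dynamical Systems Theory

For a flow on a compact metric space, let $s(T,\epsilon)$ be the largest number of trajectories any two of which are more than $\epsilon$ apart at some time in $[0,T]$. The *topological entropy* is
$$h=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac1T\log s(T,\epsilon).$$
It equals the entropy of the time-one map. It does not increase on passing to a compact invariant subset or to a continuous factor, and it adds under products. We write $h(A)$ for the entropy of RD on $A$. Scaling the payoffs rescales time, so $h(\lambda A)=\lambda h(A)$ for $\lambda>0$.

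Besides the basic properties of the Brouwer degree, we use two classical results. In both, $g$ is a $C^\infty$ diffeomorphism of a closed Riemannian manifold.

**Fact 1** (variational principle and Oseledets' theorem, see Walters, 1982; Ruelle, 1978). *The entropy $h(g)$ is the supremum of the metric entropies $h_\mu(g)$ over ergodic invariant probability measures $\mu$. Each $h_\mu(g)=h_\mu(g^{-1})$ is at most the sum of the positive Lyapunov exponents of $\mu$, counted with multiplicity. At $\mu$-almost every point, this sum is the growth rate of volume in the unstable subspace.*

**Fact 2** (Yomdin, 1987). *Let $\sigma$ be a $C^\infty$ map from a neighbourhood of a compact set $D\subset\mathbb R^q$ into the manifold. Let $\operatorname{vol}(g^k\circ\sigma)$ be the integral over $D$ of the $q$-dimensional Jacobian of $g^k\circ\sigma$. Then*
$$\limsup_{k\to\infty}\tfrac1k\log\operatorname{vol}(g^k\circ\sigma)\le h(g).$$

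## 3. Main Result: A Square-Root Law for Replicator Dynamics

We first name the quantities to be estimated.

**Definition 1.** Let $H(m)$ be the supremum of $h(A)$ over normalized $m\times m$ matrix games, and $H_0(m)$ the supremum over those that are zero-sum. Let $H(N,m)$ be the supremum of the entropy of RD over normalized $N$-agent games with $m$ actions per agent.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $m\ge16$ and $N\ge2$,*
$$c\sqrt m\le H_0(m)\le H(m)\le\sqrt{m/2},\qquad\quad \tfrac c3\,N\sqrt m\le H(N,m)\le N\sqrt{m/2}.$$

Theorem 1 is a consequence of the next two results. We state each with a sketch of its proof and then combine them.

**Theorem 2.** *Let $A$ be a normalized matrix game.*

1. *Along any interior trajectory, the volume spanned by $k$ tangent vectors transported by the flow is $O(e^{\sqrt k\,|t|})$.*
2. *$h(A)\le\sqrt{\operatorname{rank}(A)/2}$.*
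3. *Let $P$ be a smooth $q$-dimensional submanifold of the interior of $\Delta^m$ to which RD is tangent. Then every compact invariant subset of $P$ has entropy at most $\sqrt{\lfloor q/2\rfloor}$.*

*In a normalized $N$-agent game with $m$ actions per agent, part 1 holds with $\sqrt{Nk}$ in place of $\sqrt k$, and the entropy is at most $N\sqrt{m/2}$.*

A perturbation of the scores $y$ changes each payoff by a covariance under the current strategy. To exploit this, we measure $k$-dimensional volume in a weighted Euclidean norm, choosing the weights at each instant to make the volume as large as possible. Optimality of the weights says that no single action has leverage greater than $k$. The Cauchy–Schwarz inequality then bounds the growth rate by $\sqrt k$, wherever the current strategy puts its mass. The full proof is in Appendix A.1.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For each $n\in\{1,4,16,\dots\}$ there is a zero-sum matrix game with $15n+1$ actions and payoffs in $[-1.01,1.01]$ whose RD has entropy at least $c_0\sqrt n$ on a compact invariant manifold. This manifold has dimension $6n+1$ and lies in the interior of the simplex.*

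The actions form three groups, which take turns holding almost all of the probability. While one group leads, it writes a nonlinear function of its internal state into the other two. Hadamard matrices allow $3n$ numbers to be written in time $O(\sqrt n)$ with bounded payoffs. We cannot control these numbers individually, but we can control their root mean square, and that is enough to compute a topological degree. One round of three turns has degree $\pm2^n$, and Fact 2 converts this into entropy of order $n/\sqrt n$. The game is defined in §4 and the full proof is in Appendix A.2.

*Proof of Theorem 1.* The upper bounds are contained in Theorem 2. Given $m\ge16$, let $n$ be the largest power of $4$ with $15n+1\le m$, so that $n\ge m/60$. Divide the game of Theorem 3 by $1.01$ and pad it with zero rows and columns. The result is a normalized zero-sum game $A$. Faces of the simplex are invariant, so $h(A)\ge c\sqrt m$ with $c=c_0/(1.01\sqrt{60})$.

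For $N$ agents, form $\lfloor N/2\rfloor\ge N/3$ disjoint pairs and let each pair play $A$. Give any remaining agent payoff zero. The set on which partners have equal strategies is invariant, and it carries a product of $\lfloor N/2\rfloor$ copies of RD on $A$. Their entropies add. ∎

## 4. The Hadamard Rock–Paper–Scissors Game

Consider the orthogonal matrices
$$O_0=I_4,\qquad O_1=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},\qquad O_2=\frac12\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix}.$$
Rows of different matrices have inner product $\pm\frac12$. For $n$ a power of $4$, their tensor powers therefore give three orthonormal bases of $\mathbb R^n$ such that vectors from different bases have inner product $\pm1/\sqrt n$. Such bases are called *mutually unbiased*.

Put $d=3n$. Tensoring with the standard basis of $\mathbb R^3$ gives orthonormal bases $\mathcal B_0,\mathcal B_1,\mathcal B_2$ of $\mathbb R^d$, where $\mathcal B_0$ is the standard basis. Let
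$$\gamma=\frac13\begin{pmatrix}1&-2&-2\\-2&1&-2\\-2&-2&1\end{pmatrix},\qquad \Gamma=I_n\otimes\gamma .$$
Both matrices are symmetric and orthogonal. If $b$ and $b'$ come from different bases, then $|b^\top\Gamma b'|\le1/\sqrt n$.

The game has three groups of actions $G_l$, with $l\in\mathbb Z/3$. Each action $i$ carries a label $b_i\in\mathbb R^d$:

- $G_0$ has one action for each vector of $\mathcal B_0$, and one *null action* labelled $0$.
- For $l=1,2$, the group $G_l$ has two actions, labelled $b$ and $-b$, for each $b\in\mathcal B_l$.

There are $5d+1=15n+1$ actions in total. Payoffs within a group are zero. With $\delta=1/100$, the remaining payoffs are
$$A_{ij}=-A_{ji}=1+\delta\sqrt n\;b_i^\top\Gamma b_j,\qquad i\in G_{l+1},\ j\in G_l. \tag{3}$$
Every number in (3) lies in $[1-\delta,1+\delta]$.

To describe the dynamics, fix positive weights $w_i$ that sum to one in each group. Consider strategies of the form
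$$x_i=w_i\exp(c_l+b_i\cdot u_l),\qquad i\in G_l,\quad c_l\in\mathbb R,\quad u_l\in\mathbb R^d. \tag{4}$$
The parameters $(c,u)$ can be recovered linearly from the numbers $\log(x_i/w_i)$. Write $X_l=\sum_{i\in G_l}x_i$ and $\xi_l=\sum_{i\in G_l}x_ib_i$. For $i\in G_l$,
$$(Ax)_i=X_{l-1}-X_{l+1}+\delta\sqrt n\;b_i^\top\Gamma(\xi_{l-1}-\xi_{l+1}).$$
Since $x^\top Ax=0$, RD preserves the form (4) and becomes
$$\dot c_l=X_{l-1}-X_{l+1},\qquad \dot u_l=\delta\sqrt n\;\Gamma(\xi_{l-1}-\xi_{l+1}). \tag{5}$$
This system conserves $\sum_lc_l$, $\sum_lu_l$ and $\sum_lX_l$.

The first equation in (5) is a Rock–Paper–Scissors clock. We will take $\sum_lc_l=-L$ with $L$ of order $\sqrt n$, so that each group leads for a time close to $L$. While $G_l$ leads, $u_l$ is nearly frozen and drives the other two vectors. The weights and $L$ only select initial conditions. The game itself is completely specified by (3).

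## 5. Discussion

### 5.1. The Price of an Embedding

Part 3 of Theorem 2 limits every universality construction for RD. Suppose a flow of dimension $q\ge2$ has a compact invariant set of entropy $h$, and is smoothly embedded in the interior of a matrix game without changing time. Then some payoff has absolute value at least $h/\sqrt{\lfloor q/2\rfloor}$, however many actions are used. In particular, no three-dimensional embedded copy of the Lorenz attractor in a normalized game has entropy above $1$. Theorem 3 shows that the order $\sqrt q$ cannot be improved.

### 5.2. Zero-Sum Games Are Not Simpler

The games of §4 have trajectories that stay in a compact subset of the interior. Averaging $\frac d{dt}\log x_i=(Ax)_i$ along one of them yields a fully mixed $\bar x$ with $A\bar x=0$, which is a Nash equilibrium. The known conservation and recurrence theorems therefore apply (Akin and Losert, 1984; Mertikopoulos et al., 2018; Boone and Piliouras, 2019), and regret is bounded along every interior trajectory. Theorem 1 shows that these guarantees are compatible with the largest possible order of entropy.

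### 5.3. Constants and Typical Trajectories

The rate $\sqrt k$ in Theorem 2 is asymptotically exact, including its constant. For $k\ge4$ a power of $4$, the space $\mathbb R^k$ has $p=k/2+1$ mutually unbiased bases (Cameron and Seidel, 1973). Label actions by their vectors and the negatives of these vectors. Set $A_{ij}=\sqrt k\,b_i\cdot b_j$ between different bases and $A_{ij}=0$ otherwise. The uniform strategy is a rest point. There, every vector $(b_i\cdot\theta)_i$ with $\theta\ne0$ is an eigenvector of the linearization of (2), with eigenvalue $(1-1/p)/\sqrt k$. So a $k$-dimensional volume grows at rate $(1-1/p)\sqrt k$.

For entropy we have determined only the order of growth. Our constant $c$ is small, and we do not know whether $H(m)/\sqrt m$ converges. Topological entropy also counts trajectories regardless of their probability. Our proof does not show that the order $\sqrt m$ is seen from a positive-volume set of initial conditions.

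## Appendix A. Proofs

Throughout, $|\cdot|$ without a subscript is the Euclidean norm.

### A.1. Proof of Theorem 2

We treat both kinds of game together, with $N=1$ for a matrix game. Let $I$ be the disjoint union of the action sets, so that $\sum_{j\in I}x_j=N$.

**The variational equation.** By (2), a variation $v\in\mathbb R^I$ of the scores produces the variation $D_xv$ of the strategies, where
$$(D_xv)_j=x_j(v_j-\bar v_a),\qquad \bar v_a=\sum_{j'\in S_a}x_{j'}v_{j'},\qquad j\in S_a.$$
The map $D_x$ is bounded uniformly in $x$, and at interior points it is onto the tangent space. Variations evolve by $\dot v_i=df_i(x)[D_xv]$. We claim that
$$\dot v_i^{\,2}\le\sum_{j\in I}x_jv_j^2\qquad\text{for every }i. \tag{6}$$
In a matrix game, $\dot v_i$ is the covariance of $A_{ij}$ and $v_j$ when $j$ is drawn from $x$. In an $N$-agent game with $i\in S_a$, it is the covariance of $U_a(i,s_{-a})$ and $\sum_{a'\ne a}v_{s_{a'}}$ when the actions $s_{a'}$ are drawn independently. In both cases the first variable has variance at most $1$, and the second has variance at most $\sum_jx_jv_j^2$. This proves (6).

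**Volume growth.** Let the columns of $V(t)\in\mathbb R^{I\times k}$ be linearly independent solutions of the variational equation. Denote its rows by $r_i(t)\in\mathbb R^k$. Define
$$\Phi(t)=\max_p\ \det\Big(\sum_{i\in I}p_i\,r_i(t)r_i(t)^\top\Big),$$
where $p$ ranges over probability vectors on $I$. The function $\Phi$ is locally Lipschitz, and
$$|I|^{-k}\det(V^\top V)\le\Phi\le\det(V^\top V). \tag{7}$$

Fix a time $t$ at which $\Phi$ is differentiable, and a maximizer $p$ at that time. Multiplying $V$ on the right by a constant invertible matrix does not change $\dot\Phi/\Phi$. We may therefore assume that $\sum_ip_ir_ir_i^\top$ is the identity at time $t$. Moving $p$ towards the point mass at $j$ changes the determinant at rate $|r_j|^2-k$. By maximality,
$$|r_j|^2\le k\qquad\text{for all }j.$$

The determinant with $p$ held fixed is at most $\Phi$ and equals it at time $t$. The two functions have the same derivative there, so $\dot\Phi/\Phi=2\sum_ip_i\,r_i\cdot\dot r_i$. Applying (6) to the solution $V(\cdot)\,r_i(t)$ gives $(r_i\cdot\dot r_i)^2\le\sum_jx_j(r_i\cdot r_j)^2$. Hence
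$$\Big(\frac{\dot\Phi}{2\Phi}\Big)^2\le\sum_ip_i(r_i\cdot\dot r_i)^2\le\sum_jx_j\sum_ip_i(r_i\cdot r_j)^2=\sum_jx_j|r_j|^2\le Nk.$$
Integrating and using (7), we obtain
$$\det(V^\top V)^{1/2}=O\big(e^{\sqrt{Nk}\,|t|}\big). \tag{8}$$
Since $D_x$ is bounded and onto, this proves part 1 and its $N$-agent version.

**Entropy.** To remove the boundary of the simplex, put $x_i=z_i^2$. The equations
$$\dot z_i=\tfrac12z_i\Big(f_i(x)-\sum_{j\in S_a}x_jf_j(x)\Big)$$
define a smooth flow on a product of unit spheres, and RD is a factor of it. It suffices to bound $h_\mu$ for each ergodic measure $\mu$ of its time-one map.

The set of vanishing coordinates is constant along trajectories, and hence constant $\mu$-almost everywhere. Deleting those actions does not increase the rank or the number of actions. So we may assume that almost every point has no zero coordinate.

At such a point, a score variation $v$ gives the tangent vector $\big(\tfrac12z_j(v_j-\bar v_a)\big)_j$. This linear map is again uniformly bounded and onto, so (8) bounds volume growth on the spheres. Let $k_+$ and $k_-$ be the dimensions of the unstable and stable subspaces. Fact 1, applied to the time-one map and its inverse, gives
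$$h_\mu\le\sqrt{N\min(k_+,k_-)}. \tag{9}$$
For $N$ agents, $k_++k_-\le Nm$, so $h_\mu\le N\sqrt{m/2}$.

For part 2, note that in a matrix game $v(t)-v(0)\in\operatorname{Im}A$. Suppose $v(0)$ represents a stable vector at a typical point. By Poincaré recurrence, there are times tending to $+\infty$ at which all $|z_j|$ are bounded away from zero. Along these times, $v(t)\to0$ modulo the all-ones vector $\mathbf 1$. Thus $v(0)\in\operatorname{Im}A+\mathbb R\mathbf 1$. Reversing time gives the same conclusion for unstable vectors. Since $\mathbf 1$ represents the zero tangent vector, $k_++k_-\le\operatorname{rank}A$. Part 2 now follows from (9).

For part 3, take a compact neighbourhood in $P$ of the invariant set, with smooth boundary. Cut off the vector field near that boundary and extend it by zero to the double, which is a closed $q$-manifold. For ergodic measures on the invariant set, Fact 1 and part 1 give (9) with $N=1$ and $k_++k_-\le q$. The variational principle on the invariant set completes the proof. ∎

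### A.2. Proof of Theorem 3

We use the game (3). The proof identifies a map of degree two on $\mathbb R^3$, computes the effect of one turn of the clock, shows that the degrees of successive turns multiply, and then applies Fact 2.

#### A map of degree two

For $\nu\in[\frac14,2]^3$ and $u\in\mathbb R^3$, let
$$g_\nu(u)=\gamma\,(\nu_1e^{u_1},\nu_2e^{u_2},\nu_3e^{u_3})^\top-u.$$

**Lemma 1.** *There are absolute constants $\kappa,C_0>0$ such that $|g_\nu(u)|\ge\kappa|u|-C_0$ for all $\nu$ and $u$. The proper map $g_{\mathbf 1}$ has degree $2$.*

*Proof.* Let $z^+$ and $z^-$ be the coordinatewise positive and negative parts of $z=z^+-z^-$, and put $\Lambda(z)=\gamma z^++z^-$. The principal minors of $\gamma$ of sizes $1,2,3$ are $\frac13,-\frac13,-1$.

If $\Lambda(z)=0$ and $S=\{j:z_j>0\}$, then $\gamma_{SS}z_S=0$. This forces $S=\emptyset$, and then $z=0$. By homogeneity, $|\Lambda(z)|\ge8\kappa|z|$ for some $\kappa>0$.

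We compute the degree of $\Lambda$ by solving $\Lambda(z)=\mathbf 1$ for each possible $S$.

- For $S=\emptyset$, the solution is $z=-\mathbf 1$, with Jacobian determinant $-1$.
- For $|S|=1$, the solutions are the three permutations of $(3,-3,-3)$, each with Jacobian determinant $\frac13$.
- For $|S|=2$ or $3$, the equation $\gamma_{SS}z_S=\mathbf 1$ gives coordinates equal to $-3$ or $-1$ respectively. These are not positive, so there is no solution.

Thus $\deg\Lambda=3-1=2$.

Define $z=\psi_\nu(u)$ by $z_j=\nu_j(e^{u_j}-1)$ if $u_j>0$, and $z_j=u_j$ otherwise. This is an orientation-preserving homeomorphism with $|z|\ge|u|/4$. Moreover,
$$g_\nu(u)-\Lambda(z)=\gamma\,\big(\nu_j\min(e^{u_j},1)\big)_j-u^+ .$$
The right side has norm at most $4+2\log(1+4|z|)$, which is at most $4\kappa|z|+C_0$ for a suitable $C_0$. Every point on the segment from $\Lambda(z)$ to $g_\nu(u)$ therefore has norm at least $4\kappa|z|-C_0\ge\kappa|u|-C_0$. This gives the inequality, and also a proper homotopy from $g_{\mathbf 1}$ to $\Lambda\circ\psi_{\mathbf 1}$. ∎

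#### The invariant manifold and its sections

Fix an absolute constant $R\ge3$ with $\kappa R-C_0\ge9$, and set
$$K=8R+40,\qquad L=300K\sqrt n.$$
In (4), give the null action weight $K/(K+1)$ and every other action of $G_0$ weight $1/((K+1)d)$. Use uniform weights on $G_1$ and $G_2$. For $u\in\mathbb R^d$, define
$$\|u\|=\frac{|u|}{\sqrt d},\qquad |u|_l=\max_{i\in G_l}|b_i\cdot u|,\qquad W_l(u)=\log\sum_{i\in G_l}w_ie^{b_i\cdot u}.$$
Then $\|u\|\le|u|_l\le\sqrt d\,\|u\|$ and $|W_l(u)|\le|u|_l$, while $X_l=e^{c_l+W_l(u_l)}$. The bound $|b^\top\Gamma b'|\le1/\sqrt n$ and (5) give
$$|\dot u_l|_l\le\delta(1-X_l). \tag{10}$$

Let
$$\mathcal M=\Big\{(c,u):\ \sum_lc_l=-L,\quad\sum_lu_l=0,\quad\sum_lX_l=1\Big\}.$$
This set is invariant, and on it
$$X_0X_1X_2=\exp\Big(-L+\sum_lW_l(u_l)\Big). \tag{11}$$
On the affine space defined by the first two constraints, $\sum_lX_l$ is convex and takes the value $3e^{-L/3}<1$. Hence $1$ is a regular value, and $\mathcal M$ is a smooth manifold of dimension $2d+1=6n+1$.

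By (11), $\sum_lW_l(u_l)\le L$ on $\mathcal M$. All three $W_l$ are bounded below, and $W_1,W_2$ tend to infinity at infinity. So $u_1$, $u_2$ and $u_0=-u_1-u_2$ are bounded. The $c_l$ are then bounded above and have a fixed sum. Thus $\mathcal M$ is compact, and (4) embeds it in the interior of the simplex.

Group $l$ takes the lead on the section
$$\mathcal S_l=\{X_l=X_{l-1}>X_{l+1}\}\subset\mathcal M.$$
We use $(u,v)=(u_l,u_{l-1})$ as coordinates on $\mathcal S_l$. They determine $u_{l+1}=-u-v$, and hence the right side of (11). The function $X^2(1-2X)$ maps $(\frac13,\frac12)$ diffeomorphically onto $(0,\frac1{27})$. So whenever the right side of (11) is below $\frac1{27}$, exactly one point of $\mathcal S_l$ has coordinates $(u,v)$, and it depends smoothly on them.

Put $\rho_0=R$ and $\rho_1=\rho_2=3$, and define
$$Q_l=\{(u,v):\ \|u\|\le\rho_l,\ \ \|v\|\le\rho_{l-1}+1\}.$$
On $Q_l$, for every $j$,
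$$|u_j|_j\le\sqrt{3n}\,(R+4)<3K\sqrt n=\delta L. \tag{12}$$
The right side of (11) is thus below $e^{-0.97L}$, and a neighbourhood of $Q_l$ parametrizes part of $\mathcal S_l$.

#### One turn of the clock

For $i\in G_l$, let $\pi_i(u)=w_ie^{b_i\cdot u-W_l(u)}$, so that $x_i=X_l\,\pi_i(u_l)$.

**Lemma 2.** *The trajectory from $(u,v)\in Q_l$ first reaches $\mathcal S_{l+1}$ at a time $\tau<2L$, and at that time $\frac d{dt}\log(X_{l+1}/X_l)\ge0.95$. The time $\tau$ and the coordinates $(F_l,E_l)$ of the endpoint are smooth in $(u,v)$. They satisfy $\|E_l-u\|<1$ and*
$$F_l=\Gamma y-u-v+\eta,\qquad y=Kd\sum_{i\in G_l}\mu_i\,\pi_i(u)\,b_i, \tag{13}$$
*where $\eta$ and the $\mu_i$ are continuous in $(u,v)$, with $\|\eta\|\le1$ and $\mu_i\in[\frac12,2]$.*

*Proof.* Write $X_-,X,X_+$ for $X_{l-1},X_l,X_{l+1}$. By (10) and (12), $|W_j(u_j)|\le3\delta L$ on $[0,2L]$. By (11), the product of the three masses is at most $e^{-0.91L}$ there. In particular, the smallest mass is at most $\delta$.

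Let $\alpha_1,\alpha_2,\alpha_3$ be the current average payoffs of $G_l$ against $G_{l-1}$, of $G_{l+1}$ against $G_l$, and of $G_{l-1}$ against $G_{l+1}$. They lie in $[0.99,1.01]$. Summing the replicator equation over groups gives
$$\begin{aligned}
\tfrac d{dt}\log(X/X_-)&=\alpha_1(X+X_-)-(\alpha_2+\alpha_3)X_+,\\
\tfrac d{dt}\log(X_+/X)&=\alpha_2(X+X_+)-(\alpha_1+\alpha_3)X_-,\\
\tfrac d{dt}\log(X_+/X_-)&=(\alpha_1+\alpha_2)X-\alpha_3(1-X).
\end{aligned}$$
On $[0,2L]$, the first expression is at least $0.95$ whenever $X_+$ is the smallest mass. The second is at least $0.95$ whenever $X_-$ is the smallest. The third is positive whenever $X$ is the largest, since then $X\ge0.495$.

Let $\tau$ be the first time at which $X_+=X$, or $2L$ if there is no earlier such time. On $[0,\tau]$, the ratio $X/X_-$ has positive derivative whenever it equals $1$. So $X$ remains the largest mass, and $X_+/X_-$ increases.

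The interval $[0,\tau]$ therefore consists of an initial part on which $X_+$ is smallest, followed by a possibly empty part on which $X_-$ is smallest. On the first part, $X_-\le X_-/X\le e^{-0.95t}$. On the second, $X_+\le X_+/X\le e^{-0.95(\tau-t)}$. Consequently
$$\int_0^\tau(1-X)\,dt\le\frac4{0.95}<5. \tag{14}$$

Since $\dot c_{l+1}=X-X_-$, inequality (14) gives
$$\tau-10\le c_{l+1}(\tau)-c_{l+1}(0)\le\tau.$$
Recall that $c_j=\log X_j-W_j(u_j)$. At time zero, $c_l$ and $c_{l-1}$ lie in $[-1-\delta L,\ \delta L]$. Hence
$$-1.02L\le c_{l+1}(0)\le-0.98L+2.$$
Also $c_{l+1}(\tau)\le0.03L$, so $\tau\le1.05L+10<2L$. It follows that $X_+(\tau)=X(\tau)\ge0.495$. This gives $c_{l+1}(\tau)\ge-0.03L-1$, and therefore $\tau\ge0.95L-3$.

At time $\tau$ the smallest mass is $X_-$. The endpoint thus lies in $\mathcal S_{l+1}$ and the crossing has the stated speed. Smoothness follows from the implicit function theorem.

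By (10) and (14), $|u_l(t)-u|_l\le0.05$ on $[0,\tau]$. This proves the bound on $E_l=u_l(\tau)$. It also shows that $\pi_i(u_l(t))/\pi_i(u)\in[e^{-0.1},e^{0.1}]$ for $i\in G_l$. As $L\ge100$, our bounds on $\tau$ and (14) give $\int_0^\tau X\,dt\in[0.87L,1.15L]$. Therefore
$$\int_0^\tau x_i\,dt=\mu_iL\,\pi_i(u)\quad\text{with }\mu_i\in[\tfrac12,2].$$

Finally, integrate $\dot u_{l+1}=\delta\sqrt n\,\Gamma(\xi_l-\xi_{l-1})$ from the initial value $-u-v$. Because $\delta\sqrt n\,L=Kd$, the term $\xi_l$ contributes $\Gamma y$. The term $\xi_{l-1}$ contributes a vector $\eta$ with $\|\eta\|\le|\eta|_{l+1}\le\delta\int_0^\tau X_-\,dt\le0.05$. ∎

#### The degree of one turn

**Lemma 3.** *If $(u,v)\in Q_l$ and $\|u\|=\rho_l$, then $\|F_l(u,v)\|>\rho_{l+1}$. The degree at $0$ of $F_l(\cdot,0)$ on the ball $\|u\|<\rho_l$ is $2^n$ for $l=0$, and $\pm1$ for $l=1,2$.*

*Proof.* We use repeatedly that $\|y\|$ is at least the mean absolute value of the coordinates of $y$ in any orthonormal basis.

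*The cases $l=1,2$.* Let $z_j$ be the coordinates of $u$ in $\mathcal B_l$, and put $Z=\frac1d\sum_j\cosh z_j$. If $\|u\|=3$, then $Z\ge1+\frac92$. The coordinates of $y$ in $\mathcal B_l$ are
$$y_j=\frac K{2Z}\big(\mu_j^+e^{z_j}-\mu_j^-e^{-z_j}\big).$$
For any $\mu_j^\pm\in[\frac12,2]$, the bracket has absolute value at least $\frac12e^{|z_j|}-2e^{-|z_j|}\ge\cosh z_j-\frac52$. Hence
$$\|\Gamma y\|=\|y\|\ge\frac{K(Z-5/2)}{2Z}\ge\frac K4=2R+10.$$
The other terms of (13) have total norm at most $R+5$. So $\|F_l\|\ge R+5>\rho_{l+1}$.

These estimates persist as we shrink the other terms to zero and move each $\mu_j^\pm$ linearly to $1$. At the end $y_j=(K/Z)\sinh z_j$, so $y\cdot u>0$ on the boundary sphere. Thus $u\mapsto y$ has degree $1$, and $u\mapsto\Gamma y$ has degree $\pm1$.

*The case $l=0$.* Write $u_j$ for the standard coordinates of $u$, and put $Z=\frac1d\sum_je^{u_j}$. By the choice of weights, $y$ is the member $\theta=1$ of the family
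$$y_j=\frac{\mu_je^{u_j}}{1+\theta Z/K},\qquad\theta\in[0,1],\quad\mu_j\in[\tfrac12,2].$$
We claim that $\|\Gamma y-u\|\ge9$ for the whole family when $\|u\|=R$.

If $Z\ge K$, then $\|y\|\ge\frac{Z}{2(1+Z/K)}\ge K/4$, and so $\|\Gamma y-u\|\ge R+10$.

If $Z\le K$, then $y_j=\nu_je^{u_j}$ with $\nu_j\in[\frac14,2]$. Each of the $n$ three-dimensional blocks of $\Gamma y-u$ is then a map $g_\nu$ applied to the corresponding block of $u$. Lemma 1 and Minkowski's inequality give
$$\|\Gamma y-u\|\ge\kappa\|u\|-C_0\ge9. \tag{15}$$
This proves the claim. Since $\|v\|+\|\eta\|\le5$, we obtain $\|F_0\|\ge4>\rho_1$.

By the claim, no boundary zero appears as we send $\eta$ to $0$, each $\mu_j$ to $1$, and $\theta$ to $0$. The resulting map is the product of $n$ copies of $g_{\mathbf 1}$. It satisfies (15) for all $\|u\|\ge R$, so all its zeros lie in the open ball. Its degree there is $(\deg g_{\mathbf 1})^n=2^n$. ∎

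#### Degrees multiply

Let $B=\{u:\|u\|<R\}$. Fix an integer $T\ge1$ and put $M=3T$. Starting from $(u^0,v^0)$ with $u^0\in B$ and $v^0=0$, iterate
$$(u^{t+1},v^{t+1})=(F_t,E_t)(u^t,v^t),$$
with subscripts read modulo $3$. Let $\Omega_T\subset B$ be the open set of $u^0$ for which $(u^t,v^t)$ lies in the interior of $Q_t$ for all $t\le M$. Define the smooth map $\varphi_T:\Omega_T\to B$ by $\varphi_T(u^0)=u^M$.

**Lemma 4.** $\displaystyle\int_{\Omega_T}|\det D\varphi_T|\ \ge\ 2^{nT}\operatorname{vol}(B)$.

*Proof.* Fix a regular value $u^M\in B$ of $\varphi_T$. Treat $u^0,\dots,u^{M-1}$ and $v^1,\dots,v^{M-1}$ as unknowns in the product of the balls $\|u^t\|\le\rho_t$ and $\|v^t\|\le\rho_{t-1}+1$. For $\theta\in[0,1]$, consider the square system
$$\begin{aligned}F_t(u^t,\theta v^t)-\theta u^{t+1}&=0&&(0\le t<M),\\ v^{t+1}-\theta E_t(u^t,v^t)&=0&&(0\le t<M-1).\end{aligned}$$
It has no solution on the boundary of the product. Indeed, Lemma 3 excludes $\|u^t\|=\rho_t$, and the bound $\|E_t\|<\rho_t+1$ excludes $\|v^{t+1}\|=\rho_t+1$.

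At $\theta=0$ the system is a product, of degree $\pm2^{nT}$ by Lemma 3. It has the same degree at $\theta=1$, where its solutions correspond bijectively to the points of $\varphi_T^{-1}(u^M)$.

Each of these solutions is nondegenerate. A kernel vector of the linearized system is determined recursively by its $u^0$ component, and that component lies in $\ker D\varphi_T=\{0\}$. Each solution therefore contributes $\pm1$ to the degree, so there are at least $2^{nT}$ of them. Sard's theorem and the area formula finish the proof. ∎

#### From degree to entropy

Fix a Riemannian metric on $\mathcal M$. The constants $C_1,C_2$ below may depend on $n$ but not on $T$.

For $u$ near $\bar B$, let $\iota(u)\in\mathcal S_0$ be the point with coordinates $(u,0)$. Let $J(u,t)$ be the $(d+1)$-dimensional Jacobian of the map $\sigma(u,t)=\Theta^t(\iota(u))$. With $D=\bar B\times[0,1]$ in Fact 2,
$$\operatorname{vol}(\Theta^k\circ\sigma)=\int_{\bar B}\int_k^{k+1}J(u,t)\,dt\,du.$$

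For $u\in\Omega_T$, let $t(u)<6LT$ be the total duration of its $3T$ turns. On the compact manifold $\mathcal M$, consider the smooth form
$$\omega=du_{0,1}\wedge\dots\wedge du_{0,d}\wedge d\log(X_0/X_2),$$
where $u_{0,j}$ are the coordinates of the vector $u_0$ in (4).

Evaluate $\omega$ on the partial derivatives of $\sigma$ at $(u,t(u))$. Adding $(\partial_jt(u))\,\partial_t\sigma$ to the $j$th spatial derivative does not change the value, and makes that derivative tangent to $\mathcal S_0$. The value is therefore
$$\det D\varphi_T(u)\cdot\tfrac d{dt}\log(X_0/X_2).$$
The last factor is at least $0.95$ by Lemma 2. Since $\omega$ is bounded,
$$J(u,t(u))\ge|\det D\varphi_T(u)|/C_1.$$

The maps $\Theta^s$ with $|s|\le1$ have uniformly bounded derivatives on $\mathcal M$. So $J(u,t)\ge J(u,t(u))/C_2$ whenever $|t-t(u)|\le1$. Integrating over $t\in[\lfloor t(u)\rfloor,\lfloor t(u)\rfloor+1]$ and $u\in\Omega_T$, and using Lemma 4, gives
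$$\sum_{k=0}^{\lfloor6LT\rfloor}\operatorname{vol}(\Theta^k\circ\sigma)\ \ge\ \frac{\operatorname{vol}(B)}{C_1C_2}\,2^{nT}.$$

Let $h$ be the entropy of RD on $\mathcal M$. By Fact 2, for every $\epsilon>0$ the left side is $O(e^{6LT(h+\epsilon)})$. Letting $T\to\infty$ and then $\epsilon\to0$, we conclude that
$$h\ \ge\ \frac{n\log2}{6L}=\frac{\log2}{1800K}\sqrt n.$$
Since $K$ is an absolute constant, Theorem 3 holds with $c_0=\log2/(1800K)$. ∎
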